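# Minimax Robust Price Optimization with Fewer Observations than Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust price optimization protects a seller against errors in an estimated demand model. Its least-squares uncertainty set is bounded only when the number $D$ of observed price vectors exceeds the number $M$ of products. This paper determines what can be achieved when $D\ll M$, for linear demand with symmetric cross-price effects and without sparsity or low rank. We show that any fitted coefficient matrix with mean squared prediction error $\mathcal E$ can be corrected so that the revenue per product of all price strategies is certified to within $\tilde O(\sqrt{M\mathcal E/D})$. We then determine the minimax revenue loss, up to logarithmic factors, at every noise level and for every convex class of cross effects that is invariant under permutations and sign changes. When only the total cross effect on each product is bounded and the noise level is $\sigma$, the loss per product is $\sigma\sqrt{M/D}+\sqrt M/D$ under independent random prices. Under the best experiment planned in advance it is $\sigma\sqrt{M/D}+\sqrt{M\sigma}/D^{3/4}+1/\sqrt D$. Without symmetry, order $M$ observations are necessary even for noiseless, adaptive experiments.

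## 1 Introduction

A discount on one product changes the sales of many others. Prescriptive price optimization [Ito and Fujimaki, 2016; 2017] learns these cross effects by regression and then maximizes predicted revenue over a ladder of candidate prices. For substitute goods the second stage is a minimum cut problem, so large catalogs pose little computational difficulty.

The first stage is more delicate, because an optimizer exploits estimation errors. [Yabe *et al.*, 2017] described the least-squares error by a matrix normal distribution and proposed to maximize the worst-case revenue over the resulting confidence region. They showed that this value is conservative, with a prescribed probability, as the number $D$ of observations grows while the number $M$ of products stays fixed.

Their region involves the inverse of the Gram matrix of past prices and thus requires $D>M$. A chain that reprices a thousand products weekly would need about twenty years to meet this condition, however many stores it operates. The usual remedy is to assume sparse or low-rank cross effects. Many small effects can add up to a large part of revenue, however, and a model that ignores them may predict well and still recommend poor prices.

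This paper relies instead on the symmetry of cross-price effects, a classical consequence of consumer theory. We make two contributions. First, we turn any fitted coefficient matrix into an uncertainty set with a finite-sample guarantee (Theorem 3). Its radius is computed from the data, and it is smaller by a factor of about $\sqrt D$ than the bound that prediction accuracy alone provides. Second, we determine the minimax revenue loss when $D\ll M$, both for independent random prices and for the best planned experiment (Theorem 4). The lower bounds apply to all methods, and they hold even for substitute goods with concave revenue.

## 2 Problem Settings

### 2.1 Price Optimization from Sales Records

Let $P\subset(0,1]$ be a finite set of at least two candidate prices. A strategy $x\in P^M$ produces the sales vector
$$y=A^*x+b^*+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma^*),$$
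and the expected revenue $R^*(x):=x^\top(A^*x+b^*)$. This is the model of [Yabe *et al.*, 2017] with the linear features used in their simulations. We observe $\{x_d,y_d\}_{d=1}^D$, with independent noise in different observations.

**Assumption 1.** The matrix $A^*$ is symmetric.

This is Slutsky symmetry. It holds for the aggregate demand of consumers with quasi-linear utilities [Vives, 1999]. The products are *substitutes* if the off-diagonal entries of $A^*$ are nonnegative.

Fix a non-degenerate distribution $\pi$ on $P$. In the *i.i.d. design*, all past prices are independent draws from $\pi$. In a *planned design*, the seller draws $(x_1,\dots,x_D)\in(P^M)^D$ from any distribution of her choice, before seeing any sales.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $\mathbf 1_{[d]}$ for the indicator of the first $d$ coordinates. Constants $c,C,c_0,\dots$ are positive and depend only on $P$ and $\pi$. For $M\ge2$ and a failure probability $\delta\in(0,1)$, put
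$$\ell:=\lceil\log(16M^2D/\delta)\rceil\ge5,\qquad \kappa:=(2\operatorname{Var}\pi)^{-1/2}\ge1 .$$

### 2.2 Classes of Demand Models

Let $\mathcal B\subset\mathbf R^M$ be compact, convex, and invariant under permutations and sign changes of coordinates. We choose the unit of sales so that $\max_{a\in\mathcal B}\|a\|_1=1$. The largest such set is the $\ell_1$ ball, which only bounds the total cross effect on a product.

For $\sigma>0$, the class $\mathcal M(\mathcal B,\sigma)$ consists of the models that satisfy Assumption 1 and, for every $i$,
$$|A^*_{ii}|\le1,\qquad |b_i^*|\le2,\qquad \Sigma^*_{ii}\le\sigma^2,\qquad (A^*_{ij}1\{j\ne i\})_{j=1}^M\in\mathcal B .$$
The minimax loss per product is
$$\mathrm{Reg}:=\inf\ \sup_{\mathcal M(\mathcal B,\sigma)}\ \frac1M\,\mathrm E\Big[\max_{x\in P^M}R^*(x)-R^*(\hat x)\Big].$$
For $\mathrm{Reg}_{\rm iid}$, the infimum is over all randomized rules $\hat x\in P^M$ under the i.i.d. design. For $\mathrm{Reg}_{\rm plan}$, it is also over planned designs.

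The answer will be expressed through
$$\Phi(t):=\max_{a\in\mathcal B}\sum_j\min\{a_j^2,t^2\},$$
the ideal risk of thresholding at level $t$ [Donoho and Johnstone, 1994]. The set $\mathcal B$ is closed under shrinking coordinates toward zero and under averaging groups of coordinates. In particular $\mathbf 1/M\in\mathcal B$. Moreover, $\Phi$ is continuous and nondecreasing, $\Phi(t)/t^2$ is nonincreasing, $\Phi(t)\le t$, and $\Phi(t)=Mt^2$ for $t\le1/M$.

## 3 Robust Price Optimization

### 3.1 Robust Formulation under Spectral Uncertainty

Let $\bar x$ and $\bar y$ be the sample means. For a matrix $\hat A$ and a radius $\lambda$, define
$$\mathcal C_\lambda:=\{(A,b)\mid \|A-\hat A\|\le\lambda,\ \|A\bar x+b-\bar y\|\le\lambda\},\qquad \hat R(x):=x^\top\big(\bar y+\hat A(x-\bar x)\big).$$

**Proposition 2.** *The worst-case revenue is*
$$f(x):=\min_{(A,b)\in\mathcal C_\lambda}x^\top(Ax+b)=\hat R(x)-\lambda\|x\|\,(\|x-\bar x\|+1).$$
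*Suppose that $(A^*,b^*)\in\mathcal C_\lambda$. Then $f\le R^*\le f+4\lambda M$ on $[0,1]^M$, and a maximizer of $f$ or of $\hat R$ over any feasible subset loses at most $4\lambda M$ in true revenue. For substitutes, one semidefinite program and one minimum cut give a strategy in $P^M$ that loses at most $12\lambda M$.*

*Proof.* We have $x^\top(Ax+b)-\hat R(x)=x^\top(A-\hat A)(x-\bar x)+x^\top(A\bar x+b-\bar y)$. The two terms can be optimized separately, and the extreme values of their sum are $\pm\lambda\|x\|(\|x-\bar x\|+1)$. These are at most $2\lambda M$ in magnitude, which gives all claims but the last.

For substitutes, find a matrix with nonnegative off-diagonal entries within $2\lambda$ of $\hat A$. It is within $3\lambda$ of $A^*$. Its predicted revenue is a sum of univariate terms and nonnegative multiples of $x_ix_j$, which a minimum cut maximizes over $P^M$ [Ito and Fujimaki, 2016]. □

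It remains to find a small set $\mathcal C_\lambda$ that contains the true model.

### 3.2 Probabilistic Guarantee for an Arbitrary Fitted Model

Let $\tilde A$ be a matrix fitted by any method on separate data. Its mean squared prediction error per product under the i.i.d. design is
$$\mathcal E:=\min_b\frac1M\mathrm E\|y-\tilde Ax-b\|^2=\frac{\operatorname{Var}(\pi)\|A^*-\tilde A\|_F^2+\operatorname{tr}\Sigma^*}{M}.$$
By itself this gives only $\|\tilde A-A^*\|\le C\sqrt{M\mathcal E}$. The next theorem needs no model class and no knowledge of $\Sigma^*$ or $\mathcal E$, and it tolerates approximate symmetry.

**Theorem 3.** *Suppose that $\|A^*-A^{*\top}\|\le\omega$. From $\tilde A$, $\omega$ and $D\ge C\ell^2$ observations of the i.i.d. design, one can compute $\hat A$ and $\lambda$ such that, with probability at least $1-\delta$,*
$$(A^*,b^*)\in\mathcal C_\lambda\qquad\text{and}\qquad\lambda\le C\ell^{3/2}\sqrt{M\mathcal E/D}+\sqrt\ell\,\omega .$$

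### 3.3 Minimax Revenue Loss

For $D<M$, let $\theta_{\rm iid}$ be the unique positive solution of $D\theta^2=\sigma^2+\Phi(\theta)$, and let $\theta_{\rm plan}:=\max\{\sigma/\sqrt D,\,1/M\}$. For either subscript, put
$$\rho:=\sqrt{\frac MD\big(\sigma^2+\Phi(\theta)\big)} .$$
In both cases the properties of $\Phi$ give
$$\theta\ge1/M,\qquad \sigma^2\le D\theta^2,\qquad \rho^2\ge\max\{M\theta^2,\,1/D\}.\tag{1}$$
The following is our main result.

**Theorem 4.** *Let $1\le D\le c_0M$. For every $\mathcal B$ and $\sigma>0$, and for each of the subscripts* iid *and* plan*,*
$$c\,\min\Big\{1,\frac{\rho}{\log^{3/2}M}\Big\}\ \le\ \mathrm{Reg}\ \le\ C\min\{1,\ \rho\log^5M\}.$$
*The upper bound comes with a certificate: there is an estimator $\hat A$ such that, for every model in $\mathcal M(\mathcal B,\sigma)$, we have $(A^*,b^*)\in\mathcal C_\lambda$ with $\lambda=C\ell^5\rho$ and probability at least $1-\delta$. The lower bound holds even for substitutes with concave revenue, nonnegative mean sales, and $\Sigma^*=\sigma^2I$.*

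For the $\ell_1$ ball we have $t/2\le\Phi(t)\le t$ on $[1/M,1]$, which yields explicit rates.

**Corollary 5.** *Let $\mathcal B$ be the $\ell_1$ ball and $D\le c_0M$. Up to logarithmic factors and truncation at $1$,*
$$\mathrm{Reg}_{\rm iid}\asymp\sigma\sqrt{\frac MD}+\frac{\sqrt M}{D},\qquad \mathrm{Reg}_{\rm plan}\asymp\sigma\sqrt{\frac MD}+\frac{\sqrt{M\sigma}}{D^{3/4}}+\frac1{\sqrt D}.$$

These rates separate the volume of data from the number of price changes. Suppose that $N$ independent store-level records, each with noise level $\sigma_0$, are divided evenly among $D\le c_0M$ price vectors, so that $\sigma=\sigma_0\sqrt{D/N}$. Up to logarithms, a small loss $\epsilon$ per product requires $N\gtrsim M\sigma_0^2/\epsilon^2$. Given this volume, about $\sqrt M/\epsilon$ random price vectors are necessary and sufficient. With planning, the number is about $(1+M\sigma_0/\sqrt N)/\epsilon^2$.

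Symmetry cannot be dropped.

**Proposition 6.** *Remove Assumption 1, and require both the rows and the columns of $A^*$, without their diagonal entries, to lie in $\mathcal B$. If $D\le\lfloor M/2\rfloor/4$, then every method loses at least $c$ per product on some model with substitutes. This holds even without noise and with adaptively chosen prices.*

Section 4 proves the upper bounds, and Section 5 proves the lower bounds.

## 4 Algorithms

### 4.1 Spectral Peeling

Regressing each product separately will give estimates $G=A^*+E$ with $\mathrm E\|Ev\|^2\le\gamma^2\|v\|^2$ for each *fixed* $v$. This does not suffice for optimization, since $\|E\|$ can be as large as $\gamma\sqrt M$. Algorithm 1 compares independent estimates to locate the output directions in which one of them is unreliable. It accepts that estimate in all other directions and obtains the transposed block by symmetry. A smaller principal block remains, and the step is repeated there.

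**Algorithm 1** Spectral Peeling

> **Require:** $\gamma$ and matrices $G_{k,j}$ for $1\le k\le\ell$, $0\le j\le2\ell$
>
> Initialize $Q_0\leftarrow I$. For $k=1,\dots,\ell$:
> 1. $\Delta_j\leftarrow Q_{k-1}(G_{k,0}-G_{k,j})Q_{k-1}$ and $H_k\leftarrow\frac1{2\ell}\sum_{j=1}^{2\ell}\Delta_j\Delta_j^\top$.
> 2. Let $Q_k$ project onto the eigenvectors of $H_k$ with eigenvalues above $16\gamma^2$, and set $N_k\leftarrow Q_{k-1}-Q_k$.
>
> Output $\hat A:=\sum_k\big(N_kG_{k,0}Q_{k-1}+Q_kG_{k,0}^\top N_k\big)$.

**Lemma 7.** *Let $G_{k,j}=A+E_{k,j}$, where the $E_{k,j}$ are independent and $\mathrm E[E_{k,j}^\top E_{k,j}]\preceq\gamma^2I$. With probability at least $1-(\ell+1)Me^{-\ell}$,*
$$\|\hat A-A\|\le\sqrt\ell\,\big(24\gamma+\|A-A^\top\|\big).$$

*Proof.* The case $\gamma=0$ is trivial, so let $\gamma>0$. The ranges of the $Q_k$ are nested. Condition on the rounds before $k$, and write $Q=Q_{k-1}$ and $E_j=QE_{k,j}Q$. Since $\mathrm E\|E_j\|_F^2\le\gamma^2\operatorname{rank}Q$,
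$$\mathrm E\operatorname{rank}Q_k\le\frac{\mathrm E\operatorname{tr}H_k}{16\gamma^2}\le\frac{\operatorname{rank}Q}4 .$$
Thus $Q_\ell=0$ except with probability $M4^{-\ell}$.

For $j\ge1$, let $\Pi_j$ project onto the right singular vectors of $E_j$ with singular values above $4\gamma$. Then $\Pi_j\preceq E_j^\top E_j/(16\gamma^2)$, so $\mathrm E\Pi_j\preceq I/16$. The matrix Chernoff inequality [Tropp, 2012] states that independent matrices $0\preceq\Pi_j\preceq I$ with $\sum_j\mathrm E\Pi_j\preceq\mu I$ satisfy $\Pr(\|\sum_j\Pi_j\|\ge t)\le M(e\mu/t)^t$ for $t\ge\mu$. Taking $\mu=\ell/8$ and $t=\ell$ gives $\frac1{2\ell}\sum_j\Pi_j\preceq I/2$, except with probability $Me^{-\ell}$.

On this event, take any unit vector $u$ in the range of $N_k$. The vector $w:=E_0^\top u$ equals $\Delta_j^\top u+E_j^\top u$, so $\|(I-\Pi_j)w\|\le\|\Delta_j^\top u\|+4\gamma$ for every $j\ge1$. Therefore
$$\frac{\|w\|^2}2\le\frac1{2\ell}\sum_{j=1}^{2\ell}\|(I-\Pi_j)w\|^2\le\Big(\sqrt{u^\top H_ku}+4\gamma\Big)^2\le64\gamma^2 .$$
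This proves $\|N_kE_{k,0}Q_{k-1}\|\le12\gamma$, and hence also $\|Q_kE_{k,0}^\top N_k\|\le12\gamma$.

When $Q_\ell=0$, telescoping $Q_{k-1}AQ_{k-1}-Q_kAQ_k$ gives $A=\sum_k(N_kAQ_{k-1}+Q_kAN_k)$. Consequently
$$\hat A-A=\sum_kN_kE_{k,0}Q_{k-1}+\sum_kQ_k\big(E_{k,0}^\top+A^\top-A\big)N_k .$$
The $N_k$ are mutually orthogonal, so each sum has norm at most $\sqrt\ell$ times the largest norm of its terms. □

### 4.2 Correcting a Fitted Model

We remove the intercept by differencing. A *pair with active set* $T\subseteq[M]$ consists of $x\sim\pi^{\otimes M}$ and a vector $x'$ obtained by independently redrawing the coordinates in $T$. For $T=[M]$, these are just two observations of the i.i.d. design. Put $\xi=\kappa(x-x')$ and $\eta=\kappa(y-y')$, so that
$$\eta=A^*\xi+e,\qquad e\sim\mathcal N(0,2\kappa^2\Sigma^*).$$
The vector $\xi$ vanishes outside $T$. Its coordinates in $T$ are independent and symmetric, have variance one, and are bounded by $\kappa$.

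Expanding the fourth power shows that any linear form $Z$ in $(\xi,e)$ satisfies
$$\mathrm EZ^4\le3\kappa^2(\mathrm EZ^2)^2.\tag{2}$$
Let $r$ and $v$ be supported on $T$, and let $\hat r$ be the average of $(r^\top\xi+e_i)\xi$ over $n$ independent pairs. By (2) and the Cauchy–Schwarz inequality,
$$\mathrm E\hat r=r,\qquad\operatorname{Var}(v^\top\hat r)\le\frac{3\kappa^2}n\big(\|r\|^2+2\kappa^2\Sigma^*_{ii}\big)\|v\|^2.\tag{3}$$
Also, by Gaussian concentration, except with probability $e^{-\ell}$,
$$\|A^*\bar x+b^*-\bar y\|\le(1+\sqrt{2\ell})\sqrt{\operatorname{tr}\Sigma^*/D}.\tag{4}$$

*Proof of Theorem 3.* Form $8\ell+\ell(2\ell+1)\le4\ell^2$ batches of $n=\lfloor D/(8\ell^2)\rfloor\ge48\kappa^2$ pairs each. The residual $\zeta=\eta-\tilde A\xi$ has
$$V:=\mathrm E\|\zeta\|^2=\|A^*-\tilde A\|_F^2+2\kappa^2\operatorname{tr}\Sigma^*=2\kappa^2M\mathcal E .$$
By (2) and Minkowski's inequality, $\mathrm E\|\zeta\|^4\le3\kappa^2V^2$. By Chebyshev's inequality, a batch mean of $\|\zeta\|^2$ lies in $[V/2,3V/2]$ with probability at least $3/4$. By Hoeffding's inequality, the median $\hat V$ of the first $8\ell$ batch means lies in this interval except with probability $e^{-\ell}$.

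Condition on such a value of $\hat V$ and set $\gamma^2=6\kappa^2\hat V/n$. From each remaining batch compute $G=\tilde A+\frac1n\sum\zeta\xi^\top$. Summing (3) over the rows gives $\mathrm E\|(G-A^*)v\|^2\le\gamma^2\|v\|^2$. Apply Algorithm 1 and set $\lambda=\sqrt\ell(24\gamma+\omega)$. This radius has the stated size and is at least the right side of (4). Lemma 7 and a union bound complete the proof. □

### 4.3 A Multiscale Price Experiment

If only a random fraction of the prices is varied, smaller cross effects become detectable. The sampled effects can then be reweighted to represent the others. Algorithm 2 does this at all scales. Given $n$ and $t_*\le1/2$, let $K$ be the largest integer with $2^{-K}\ge t_*$, and set
$$s:=\frac n{100\kappa^4\ell},\qquad t_k:=2^{-k},\qquad q_k:=\min\Big\{1,\frac{st_k^2}{\Phi(t_k)}\Big\}.$$
The $q_k$ are nonincreasing. If $s\ge2$, then $\Phi(t)\le t$ implies
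$$q_0=q_1=1,\qquad\text{and}\qquad q_k\ge st_k\ \text{ whenever }q_k<1.\tag{5}$$

**Algorithm 2** Multiscale Estimate

> **Design:** Let $T_0=[M]$. For $k=1,\dots,K$, form $T_k$ by keeping each element of $T_{k-1}$ independently with probability $q_k/q_{k-1}$, and collect $n$ pairs with active set $T_k$.
>
> **Estimate:** Initialize $G\leftarrow0$. For each row $i$, set $z^0\leftarrow0$ and $U_0\leftarrow[M]$. For $k=1,\dots,K$:
> 1. $\tilde a_j\leftarrow\operatorname{sign}(z^{k-1}_j)(|z_j^{k-1}|-t_{k-1})_+$ for $j\in T_k$, and $\tilde a_j\leftarrow0$ otherwise.
> 2. $z^k\leftarrow\tilde a+\frac1n\sum(\eta_i-\tilde a^\top\xi)\xi$, summing over the pairs of level $k$.
> 3. If $k=K$, let $F_k=U_{k-1}$. If $k<K$ and $q_{k+1}<1$, let $F_k=\{j\in U_{k-1}:|z_j^{k-1}|>2t_{k-1}\}$. Otherwise let $F_k=\emptyset$.
> 4. $G_{ij}\leftarrow z^k_j/q_k$ for $j\in F_k\cap T_k$, and $U_k\leftarrow(U_{k-1}\setminus F_k)\cap T_k$.
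>
> Output $G$.

The prices do not depend on observed sales, so this is a planned design.

**Lemma 8.** *Suppose that the model lies in $\mathcal M(\mathcal B,\sigma)$, that $s\ge\ell+1$, and that $\sigma^2\le st_*^2$. There is a random matrix $E$, determined by the model and this run of the experiment, such that $G=A^*+E$ except with probability $3M^2Ke^{-\ell}$, and*
$$\mathrm E[E^\top E]\preceq\gamma^2I,\qquad\gamma^2:=\frac{26K}s+\frac{Mt_K^2}{q_K}.$$

*Proof.* Let $a$ be row $i$ of $A^*$, and define the events
$$\mathcal S_k:\ \sum_{j\in T_k}\min\{a_j^2,t_k^2\}\le3st_k^2,\qquad\quad\mathcal Z_k:\ |z_j^k-a_j|\le t_k\ \text{ for all }j\in T_k .$$
The event $\mathcal Z_0$ always holds. We first show that the others are likely.

The terms $j\ne i$ in $\mathcal S_k$ are independent variables in $[0,t_k^2]$ whose sum has mean at most $q_k\Phi(t_k)\le st_k^2$. By the Chernoff bound, this sum exceeds $(2s+\ell)t_k^2$ with probability at most $e^{-\ell}$. The diagonal adds at most $t_k^2$, so $\Pr(\mathcal S_k^c)\le e^{-\ell}$.

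Let $r$ be the restriction of $a-\tilde a$ to $T_k$. On $\mathcal Z_{k-1}$, soft thresholding gives $|r_j|\le\min\{|a_j|,4t_k\}$. Hence, on $\mathcal Z_{k-1}\cap\mathcal S_k$,
$$\frac{\kappa^4(\|r\|^2+2\sigma^2)}n\le\frac{50\kappa^4st_k^2}n=\frac{t_k^2}{2\ell}.\tag{6}$$
Given $T_k$ and the earlier levels, $z_j^k-a_j$ for $j\in T_k$ is the average of $n$ independent copies of
$$(\xi_j^2-1)r_j+\xi_j\Big(\sum_{l\ne j}r_l\xi_l+e_i\Big).$$
Conditioning on $\xi_j$ and applying Hoeffding's lemma shows that this variable is sub-Gaussian with variance proxy $\kappa^4(\|r\|^2+2\sigma^2)$. By (6), $\Pr(\mathcal Z_k^c\cap\mathcal Z_{k-1}\cap\mathcal S_k)\le2Me^{-\ell}$. All the events therefore hold for all rows, except with probability $3M^2Ke^{-\ell}$.

Next fix $v\in\mathbf R^M$ and define
$$W_k:=\sum_{l\le k}\ \sum_{j\in F_l\cap T_l}\frac{z_j^lv_j}{q_l}+\sum_{j\in U_k}\frac{a_jv_j}{q_k}.$$
Then $W_0=a^\top v$, $W_K=(Gv)_i$, and $W_k-W_{k-1}=X_k+Y_k$, where
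$$X_k=\sum_{j\in U_{k-1}}a_jv_j\Big(\frac{1\{j\in T_k\}}{q_k}-\frac1{q_{k-1}}\Big),\qquad Y_k=\sum_{j\in F_k\cap T_k}\frac{(z_j^k-a_j)v_j}{q_k}.$$
Let $X_k'$ be $X_k$ times the indicator of $\mathcal Z_0\cap\dots\cap\mathcal Z_{k-1}$. Let $Y_k'$ be $Y_k$ times the indicator of $\mathcal Z_0\cap\dots\cap\mathcal Z_{k-1}\cap\mathcal S_k$. If we reveal first $T_k$ and then the pairs of level $k$, the sequence $X_1',Y_1',X_2',\dots$ consists of martingale differences. They are linear in $v$, so $(Ev)_i:=\sum_k(X_k'+Y_k')$ defines a matrix $E$. It equals $G-A^*$ when all the events hold.

If $q_k=1$, then $X_k=0$. Otherwise $k\ge2$, and every $j\in U_{k-1}$ failed the size test at level $k-1$. On $\mathcal Z_{k-2}$, this and (5) give $|a_j|\le3t_{k-2}=12t_k\le12q_k/s$. Thus
$$\mathrm EX_k'^2\le\mathrm E\Big[1_{\mathcal Z_{k-2}}\sum_{j\in U_{k-1}}\frac{a_j^2v_j^2}{q_{k-1}q_k}\Big]\le\frac{12}s\,\mathrm E\sum_{j\in T_{k-1}}\frac{|a_j|v_j^2}{q_{k-1}}=\frac{12}s\sum_j|a_j|v_j^2 .$$

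By (3) and (6), the conditional variance of $Y_k'$ is at most $(t_k/q_k)^2\sum_{j\in F_k\cap T_k}v_j^2$, and it is zero outside $\mathcal Z_{k-1}$. For $k=K$ this gives $\mathrm EY_K'^2\le t_K^2\|v\|^2/q_K$. For $k<K$ and $j\in F_k$, we have $|a_j|>2t_k$ on $\mathcal Z_{k-1}$, and $q_k\ge q_{k+1}\ge st_k/2$ by (5). Hence $t_k^2/q_k\le|a_j|/s$, and so $\mathrm EY_k'^2\le\frac1s\sum_j|a_j|v_j^2$. Altogether,
$$\mathrm E(Ev)_i^2\le\frac{13K}s\sum_j|A^*_{ij}|v_j^2+\frac{t_K^2}{q_K}\|v\|^2 .$$
Each column of $A^*$ has $\ell_1$ norm at most $2$, so summing over $i$ proves the lemma. □

*Proof of the upper bounds in Theorem 4.* Let $n=\lfloor D/(6\ell^3)\rfloor$. If $s<\ell+1$, then $D\le C\ell^5$, and (1) gives $\ell^5\rho\ge c$. Since $\|A^*\|\le2$, the choice $\hat A=0$ then satisfies $\|\hat A-A^*\|\le C\ell^5\rho$.

Otherwise $\Lambda:=D/s$ satisfies $\ell\le\Lambda\le C\ell^4$. Set $t_*=3\Lambda\theta$ in the i.i.d. case and $t_*=\sqrt\Lambda\,\theta$ in the planned case. If $t_*>1/2$, then (1) again allows $\hat A=0$. If not, (1) gives $\sigma^2\le st_*^2$ and $K\le\log_2M\le\ell$. We can therefore run Algorithm 2 independently $\ell(2\ell+1)$ times within $D$ observations.

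In the planned case, $\theta\le t_K<2\sqrt\Lambda\,\theta$, and so $\Phi(t_K)\le4\Lambda\Phi(\theta)$. This yields
$$Mt_K^2/q_K=M\max\{t_K^2,\ \Phi(t_K)/s\}\le4\Lambda^2\rho^2 .$$

In the i.i.d. case we must check that every $q_k$ equals one. For $a\in\mathcal B$, let $S=\{j:|a_j|>\theta\}$. Since $\Phi(\theta)\le D\theta^2$, we have $|S|\le D$. Moreover $\sum_{j\in S}|a_j|<(D+1)\theta$, because otherwise averaging the absolute values over $D+1$ coordinates containing $S$ would give $\Phi(\theta)\ge(D+1)\theta^2$. Hence, for $t\ge\theta$,
$$\Phi(t)\le D\theta^2+(D+1)\theta t\le3D\theta t .$$
This is at most $st^2$ when $t\ge t_*$. So $q_k=1$ for all $k\le K$, the design is i.i.d., and $Mt_K^2\le36\Lambda^2\rho^2$.

In both cases $K/s\le\Lambda^2/D\le\Lambda^2\rho^2$, and thus $\gamma\le C\ell^4\rho$. Feed the outputs to Algorithm 1. They coincide with the independent matrices $A^*+E$ of Lemma 8 except with probability $3M^2De^{-\ell}$, and Lemma 7 applies to the latter. Together with (4), this gives $(A^*,b^*)\in\mathcal C_\lambda$ for $\lambda=C\ell^5\rho$, except with probability $5M^2De^{-\ell}\le\delta$.

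Finally, take $\delta=1/(2D)$ and apply Proposition 2. The loss per product never exceeds $8$, so the failure event contributes at most $4/D\le4\rho$. □

## 5 Lower Bounds

### 5.1 Guessing Signs

Both lower bounds reduce pricing to guessing the signs of a hidden vector. Throughout this section, $u\in\mathbf R^m$ has independent standard normal entries conditioned to lie in $[-3,3]$.

**Lemma 9.** *Consider an experiment whose distribution is defined for every $u\in\mathbf R^m$. Suppose that, under the unconditioned prior $\mathcal N(0,I)$, the posterior is normal with covariance $\preceq I$ and mean $\mu$. Suppose also that $\|\mu\|$ is then distributed as the norm of a centered normal vector with covariance $\preceq I$ and trace $T$. Under the conditioned prior, every $z\in\{\pm1\}^m$ computed from the data satisfies*
$$\mathrm E\big[\|u\|_1-u^\top z\big]\ge0.68\,m-\sqrt{mT}.$$

*Proof.* Under the unconditioned prior, Gaussian concentration gives, for $a>0$,
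$$\mathrm Ee^{au^\top z}\le e^{a^2m/2}\,\mathrm Ee^{a\sqrt m\|\mu\|}\le e^{a^2m+a\sqrt{mT}} .$$
Conditioning multiplies the joint density by at most $e^{0.003m}$. Jensen's inequality with $a=0.05$ therefore gives $\mathrm Eu^\top z\le0.11m+\sqrt{mT}$ under the conditioned prior. Under that prior, $\mathrm E|u_i|\ge0.79$. □

### 5.2 Hard Instances

We hide a rank-one effect, which determines the best prices, behind many small effects that act as additional noise. Symmetry lets the seller observe the small effects from both sides, and the proof must account for this.

Let $p_-<p_+$ be the two highest prices in $P$. Put $\bar p=(p_++p_-)/2$, $\Delta=(p_+-p_-)/2$, and $\beta=p_-/6$. Choose an integer $d$ and numbers $w\ge0$ and $\alpha>0$ with
$$12D\le d\le M/2,\qquad w\mathbf 1_{[d]}\in\mathcal B,\qquad\alpha\le\beta/12 .$$
Set $m=d\lfloor M/(2d)\rfloor\ge M/4$ and $\tau=\beta w/(16\sqrt{\log M})$.

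Take two groups of $m$ products. Partition the first uniformly at random into blocks $S_k$ of size $d$, and the second into fixed blocks $I_k$ of size $d$. Let $\Omega$ be the $m\times m$ indicator matrix of $\bigcup_kI_k\times S_k$. Let $\Gamma$ have independent standard normal entries on this set and zeros elsewhere, and let $h$ be uniform on $\{\pm1\}^m$. These choices, $u$, and the design are made independently. Define
$$\bar B=\frac\beta4\Big(\frac{\mathbf 1\mathbf 1^\top}m+w\Omega\Big),\qquad B=\bar B+\tau\Gamma+\frac\alpha m uh^\top,$$
$$A^*=-\frac12I+\begin{pmatrix}0&B^\top\\B&0\end{pmatrix},\qquad b^*=-2\bar pA^*\mathbf 1+2\Delta\begin{pmatrix}\beta h\\-\bar Bh\end{pmatrix},\qquad\Sigma^*=\sigma^2I .$$
The displayed blocks are padded with zeros for the remaining products.

Let $\mathcal V$ be the event $\max|\Gamma_{ij}|\le4\sqrt{\log M}$, which fails with probability at most $M^{-6}$. On $\mathcal V$ we have $0\le B\le2\bar B$ entrywise. Since $wd\le1$, the rows and columns of $B$ sum to at most $\beta$. Since $\mathbf 1_{[m]}/m\in4\mathcal B$, they lie in $\frac{5\beta}2\mathcal B\subseteq\mathcal B$. Also $|b_i^*|\le1+3\beta\le2$. The model thus belongs to $\mathcal M(\mathcal B,\sigma)$. Its products are substitutes, its revenue is concave, and its mean sales are at least $p_-/2-3\beta=0$.

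Let $X\in\mathbf R^{m\times D}$ contain the past prices of the first group minus $2\bar p$. Its rows $\chi_j$ satisfy $\|\chi_j\|^2\le4D$. Let $X_k$ consist of the rows in $S_k$, and define
$$g=X^\top h/m,\qquad J_k=\alpha^2g^\top(\sigma^2I+\tau^2X_k^\top X_k)^{-1}g .$$

**Lemma 10.** *Suppose that $\tau\sqrt d\le\alpha/40$ and that $\mathrm E\min\{1,J_k\}\le1/6$ for every $k$. Then every rule has expected loss at least $c\alpha M$ on some model that satisfies $\mathcal V$.*

*Proof.* We first reduce pricing to guessing signs. Write $x=\bar p\mathbf 1+\Delta z$, and let $z_1,z_2$ be the parts of $z$ for the two groups. Up to an additive constant,
$$R^*(x)/\Delta^2=-\tfrac12\|z\|^2+2z_2^\top Bz_1+2\beta h^\top z_1-2z_2^\top\bar Bh .$$
Each coordinate of $z$ equals $1$ or is at most $-1$. On $\mathcal V$, raising all coordinates below $-1$ to $-1$ cannot lower revenue. Indeed, the function is concave, and at the new point its partial derivatives in those coordinates are at least $1-4\beta>0$.

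We may thus assume $z\in\{\pm1\}^M$. Replacing $z_1$ by $h$ cannot lower revenue either, because $\|B^\top z_2\|_\infty\le\beta$. What remains of the display is $2z_2^\top(\alpha u+\tau\Gamma h)$ plus a constant. On $\mathcal V$, the loss is therefore at least
$$2\Delta^2\big[\alpha(\|u\|_1-u^\top z_2)-2\tau\|\Gamma h\|_1\big].\tag{7}$$

We next bound the information about $u$. Reveal $h$, the partition, and the design, and condition on them. Let $X'$ be the analogue of $X$ for the second group. After known terms are subtracted, the informative data are
$$Y_1=\Big(\tau\Gamma+\frac\alpha muh^\top\Big)^{\!\top}X'+\sigma Z_1,\qquad Y_2=\Big(\tau\Gamma+\frac\alpha muh^\top\Big)X+\sigma Z_2,$$
where $Z_1,Z_2$ are standard normal matrices. Let $\Pi$ be the block-diagonal matrix that projects each $\mathbf R^{I_k}$ onto the column space of the submatrix of $X'$ with rows in $I_k$. Then $\Pi X'=X'$ and $\operatorname{rank}\Pi\le mD/d$.

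Reveal also $\Pi u$, $\Pi\Gamma$, $\Pi Z_2$ and $Z_1$. These determine $Y_1$ and $\Pi Y_2$. Under the unconditioned prior they are independent of $\big((I-\Pi)u,(I-\Pi)Y_2\big)$.

Choose an orthonormal basis of the range of $I-\Pi$ in which each vector is supported on a single block. For a basis vector $v$ in block $I_k$, we observe
$$Y_2^\top v=\alpha(v^\top u)\,g+\mathcal N(0,\ \sigma^2I+\tau^2X_k^\top X_k),$$
independently for different $v$. The posterior mean of $v^\top u$ is centered normal with variance $J_k/(1+J_k)$. Lemma 9 therefore applies with
$$T\le\frac{mD}d+d\sum_k\min\{1,J_k\},\qquad\text{so that}\qquad\mathrm ET\le\frac m{12}+\frac m6=\frac m4 .$$
By Jensen's inequality, $\mathrm E[\|u\|_1-u^\top z_2]\ge0.18m$.

The quantity $\|u\|_1-u^\top z_2$ is at most $6m$, so restricting to $\mathcal V$ costs at most $6mM^{-6}\le0.03m$. Also $\mathrm E\|\Gamma h\|_1\le m\sqrt d$. By (7), the expectation of the loss times $1_{\mathcal V}$ is at least $2\Delta^2\alpha m(0.18-0.03-0.05)$. □

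### 5.3 Choice of Parameters

*Proof of the lower bounds in Theorem 4.* We choose a large integer $C_0\ge900$, then a small $c_1$, and then a small $c_0$.

Suppose first that $\sigma^2\ge\Phi(\theta)$. Take $w=0$, $d=\lfloor M/2\rfloor$, and $\alpha=\min\{\beta/12,\ \sigma\sqrt{m/(24D)}\}$. Since $\mathrm E\|g\|^2\le4D/m$, we have $\mathrm EJ_k\le1/6$. Lemma 10 gives $\mathrm{Reg}\ge c\min\{1,\rho\}$.

Now suppose that $\sigma^2<\Phi(\theta)$. We claim that there are $d$ and $w$ with
$$C_0D\le d\le M/2,\qquad w\le\theta,\qquad w\mathbf 1_{[d]}\in\mathcal B,\qquad dw^2\ge c\,\Phi(\theta)/\log^2M.\tag{8}$$
If $\theta=1/M$, take $d=\lfloor M/2\rfloor$ and $w=1/M$. Otherwise, either definition of $\theta$ gives $\Phi(\theta)\ge D\theta^2/2$. Choose $a\in\mathcal B$ with $\theta\ge a_1\ge\dots\ge a_M\ge0$ and $\|a\|^2=\Phi(\theta)$. With $H=\sum_{j\le M}1/j$, some index $d_0$ satisfies $d_0a_{d_0}^2\ge\Phi(\theta)/H$, and then $d_0\ge D/(2H)$.

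Start from $a_{d_0}\mathbf 1_{[d_0]}\in\mathcal B$. If $d_0>M/2$, shorten this vector to $\lfloor M/2\rfloor$ coordinates. If $d_0<C_0D$, average it over $C_0D$ coordinates. Its squared norm decreases by a factor of at most $2C_0H$, which proves (8).

Set $\alpha=\min\{\beta/12,\ c_1\tau\sqrt{md/D}\}$. By (8), $\alpha\ge c\min\{1,\rho/\log^{3/2}M\}$. The condition $\tau\sqrt d\le\alpha/40$ follows from $\tau\sqrt d\le\beta/(16\sqrt d)$, $d\ge900$, and $D\le c_0M$.

It remains to bound $J_k$. Averaging over $h$ gives
$$\mathrm E_hJ_k\le c_1^2\,\frac d{mD}\,L_k,\qquad L_k:=\sum_{j=1}^m\tau^2\chi_j^\top(\sigma^2I+\tau^2X_k^\top X_k)^{-1}\chi_j .$$
The terms with $j\in S_k$ sum to the trace of $\tau^2X_k^\top X_k(\sigma^2I+\tau^2X_k^\top X_k)^{-1}$, which is at most $D$. There are three cases.

- *Planned design, $\theta=1/M$.* Here $m=d$, so $L_k\le D=mD/d$.

- *Planned design, $\theta=\sigma/\sqrt D>1/M$.* Here $\tau^2\|\chi_j\|^2\le4D\tau^2\le\sigma^2$, so every term of $L_k$ is at most one. By the Sherman–Morrison formula, adding an index $j\notin S_k$ to $S_k$ changes its term from $t$ to $t/(1+t)\ge t/2$. For a uniform $j\notin S_k$, the set $S_k\cup\{j\}$ is uniform and $j$ is a uniform element of it. The changed term thus has mean at most $D/(d+1)$. Hence $\mathrm EL_k\le D+2(m-d)D/(d+1)\le2mD/d$ for every design.

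- *I.i.d. design.* Pair the rows of $X_k$ and use $\chi\chi^\top+\chi'\chi'^\top\succeq\frac12(\chi-\chi')(\chi-\chi')^\top$. The differences, multiplied by $\kappa$, form a $\lfloor d/2\rfloor\times D$ matrix with independent, centered, unit-variance entries bounded by $\kappa$. Its smallest singular value is at least $\sqrt{\lfloor d/2\rfloor}-C(\sqrt D+t)$ with probability at least $1-2e^{-t^2}$ [Vershynin, 2018, Theorem 4.6.1]. For large $C_0$, with probability at least $11/12$, we obtain $X_k^\top X_k\succeq c\,d\,I$ and hence $L_k\le CmD/d$.

In each case, a small $c_1$ ensures $\mathrm E\min\{1,J_k\}\le1/6$, and Lemma 10 completes the proof. □

### 5.4 Necessity of Symmetry

*Proof of Proposition 6.* Take two groups of $m=\lfloor M/2\rfloor$ products, and let $\alpha=\Delta p_-/12$. Let $A^*$ be $-I/2$ plus a single block $\alpha\mathbf 1(3\cdot\mathbf 1+u)^\top/m$, through which the prices of the first group affect the sales of the second. The entries of this block lie in $[0,1/M]$, so its rows and columns lie in $\mathcal B$. Let the intercepts be $\bar p-3\alpha p_+$ in the first group and $1$ elsewhere.

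Outside the first group, the price $p_+$ is always optimal. With the first group priced at $\bar p\mathbf 1+\Delta z$, the revenue is then $-\Delta^2\|z\|^2/2+\alpha p_+\Delta\,u^\top z$ plus a constant. Since $3\alpha p_+\le\Delta$, we may again assume $z\in\{\pm1\}^m$. The loss is at least $\alpha p_+\Delta(\|u\|_1-u^\top z)$.

Each observation reveals one linear form in $u$. Orthonormalize these forms as they arrive, and reveal an arbitrary new direction whenever a form is redundant. Under the unconditioned prior the $D$ revealed values are independent standard normals, even if prices are chosen adaptively. The posterior is normal, its covariance is a projection, and $\|\mu\|^2$ is chi-squared with $D$ degrees of freedom. Lemma 9 with $T=D\le m/4$ gives the claim. □

## 6 Related Work

The max-min formulation in Proposition 2, with its product-of-norms penalty, follows [Yabe *et al.*, 2017]. Later studies corrected the optimistic bias of an optimized objective [Ito *et al.*, 2018; Gupta *et al.*, 2021] or reduced the scale of robustness [Yabe and Maehara, 2019]. They do not address a demand matrix that the observed prices fail to identify.

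The closest study of the number of price experiments is [Li *et al.*, 2015]. It shows that logarithmically many experiments can suffice to estimate individual cross effects under conditions such as sparsity or bounded total influence. Entrywise accuracy does not control revenue when effects are dense. Corollary 5 shows that, under bounded influence, choosing good prices requires about $\sqrt M$ i.i.d. experiments even with symmetry and negligible noise. Dynamic pricing of many products has been studied under low rank [Mueller *et al.*, 2019] and under several notions of sparsity [Keskin *et al.*, 2021], with prices that react to sales. [Galeotti *et al.*, 2024] design interventions from a noisy estimate of a symmetric Slutsky matrix, and they take that estimate as given.

Without noise, our estimation problem is that of learning a matrix from matrix-vector products. For Gaussian queries, spectral errors of order $\|\cdot\|_F/\sqrt D$ are familiar from randomized low-rank approximation [Halko *et al.*, 2011]. The framework of [Jambulapati *et al.*, 2023] recovers Laplacians and related matrices from polylogarithmically many exact, adaptively chosen products. Recent results cover finite families and sparse matrices in the Frobenius norm [Amsel *et al.*, 2025; Musco and Ramesh, 2026]. The advantage of two-sided access is known in that literature [Sun *et al.*, 2019; Auza and Lee, 2021], and Proposition 6 is a pricing version of it. To our knowledge, these works do not give minimax rates for noisy, non-adaptive observations.

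Two of our ingredients are borrowed. The correction in Section 4.2 is the debiasing step of [Zhang and Zhang, 2014; Javanmard and Montanari, 2014]. Subsampling at geometric rates and reweighting the entries that become large goes back to [Indyk and Woodruff, 2005]. We are not aware of earlier versions of the peeling procedure or of the construction in Section 5.2.

## 7 Summary

For linear demand with symmetric cross effects, near-optimal prices and conservative revenue estimates can be obtained from far fewer price vectors than products, provided that sales at those prices are measured accurately enough. Theorem 4 gives the trade-off among catalog size, number of price vectors, and noise up to logarithmic factors, for both random and planned prices. Theorem 3 gives a data-driven certificate for any fitted coefficient matrix. The logarithmic factors and constants are large and have not been optimized, and we have not tested the algorithms on data. Removing these factors and treating nonlinear demand remain open.
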